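# The Arity Hierarchy of Isotropic Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the query complexity of black-box optimization on the $n$-dimensional hypercube depends on *arity*, the number of earlier queries that an algorithm may combine to produce the next one. We work in the standard unbiased model, where every such combination respects the symmetries of the cube. We determine the hierarchy of arities over all problems, up to logarithmic factors from arity two onward. One parent can be exponentially slower than two. Two parents are universal: they simulate any black-box algorithm with overhead $O(n\log n)$, even when the objective is almost constant. A third parent can save a factor $\Omega(n)$, so this simulation is nearly optimal. Each further parent can save a factor $2-o(1)$, but no fixed number of them saves more than $O(\log n)$. Finally, for every fixed arity of at least three, the worst-case overhead relative to unrestricted algorithms is $\Theta(n/\log n)$.

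## 1 Introduction

Many tasks in machine learning, such as selecting features, architectures or the edges of a graph, amount to maximizing an unknown function of a binary vector from its values alone.

General-purpose methods for these tasks treat all coordinates, and both values of each coordinate, alike. They differ in how much of the past enters a single step. Local search and simulated annealing perturb one earlier query. Genetic algorithms recombine two. Bayesian optimization uses all of them.

What recombination buys is an old question in the theory of learning (Baum et al., 2001; Kanade, 2011). Lehre and Witt (2012) introduced a query model in which it can be asked about all symmetric algorithms at once. The model has one level for each number of parents, and the *arity hierarchy problem* asks how these levels compare. Does each additional parent help? By how much? Can a bounded number of parents match an arbitrary algorithm?

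We answer these questions by simulations that apply to every problem and by nearly matching separations.

### 1.1 Black-Box Problems

Let $V=\{-1,1\}^n$, with Hamming distance $d$. We write $x^A$ for $x$ with the coordinates in $A\subseteq[n]$ flipped. Products of points are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base two. Throughout, $n$ is sufficiently large.

An *automorphism* of $V$ is a permutation of the coordinates composed with sign changes. A *problem* is a nonempty family $\mathcal F$ of functions $V\to\mathbb R$ such that $f\circ\phi\in\mathcal F$ for all $f\in\mathcal F$ and all automorphisms $\phi$.

An algorithm knows $\mathcal F$ and queries an unknown $f\in\mathcal F$. It may use randomness and unlimited memory and computation. Its *cost* is the supremum over $f$ of the expected number of queries up to and including the first query of a maximizer. The infimum of the cost over all algorithms is the *unrestricted complexity* $Q_\infty(\mathcal F)$ (Droste et al., 2006).

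### 1.2 Isotropic Operators and Arity

A $k$-ary *operator* assigns a distribution $K(\cdot\mid y_1,\dots,y_k)$ on $V$ to every tuple of *parents*. It is *isotropic*, or *unbiased*, if for all automorphisms $\phi$
$$
K(\phi(x)\mid\phi(y_1),\dots,\phi(y_k))=K(x\mid y_1,\dots,y_k).
$$
Bitwise mutation, uniform crossover and the majority of three points are examples.

A *$k$-ary algorithm* first queries a uniformly random point. In each later step it selects at most $k$ earlier queries, by their indices, together with an isotropic operator. It then queries a sample from this operator. The selection may depend on the values seen so far and on internal randomness, but the algorithm does not see the points themselves.

We denote the resulting complexity by $Q_k(\mathcal F)$. Clearly $Q_1\ge Q_2\ge\dots\ge Q_\infty\ge1$. Our object of study is the largest possible gain from raising the arity,
$$
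\Gamma(j,k)=\sup_{\mathcal F}\frac{Q_j(\mathcal F)}{Q_k(\mathcal F)},\qquad j\le k\le\infty,
$$
as a function of $n$.

### 1.3 Previous Work and Contribution

The literature, surveyed by Doerr (2018), mostly concerns individual benchmarks. Lehre and Witt (2012) and Doerr et al. (2011) showed that a second parent reduces the complexity of OneMax from $\Theta(n\log n)$ to $O(n)$, and that of LeadingOnes from $\Theta(n^2)$ to $O(n\log n)$. Exponential gains from crossover were known against particular families of mutation-based algorithms (Jansen and Wegener, 2005). At the other end, Rowe and Vose (2011) proved that unbounded arity is as strong as the unrestricted model.

Closest to our work are Doerr and Winzen (2012) and Bulanova and Buzdalov (2018). They simulate unrestricted algorithms on blocks of $\Theta(2^k)$ coordinates and obtain the bound $O(n/k)$ for OneMax when $2\le k\le\log n$. Doerr and Winzen offer this as evidence for a hierarchy in which arity $k+1$ is always stronger than arity $k$. The evidence consists of upper bounds only. Both they and Doerr et al. (2011) pose lower bounds for arities above one as an open problem; see also Bulanova and Buzdalov (2019). We know of no published separation between two fixed arities above one.

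Our contribution is the following set of bounds. The constants in $O$ and $\Omega$ are absolute.

| Gain | Lower bound | Upper bound | Theorems |
|---|---|---|---|
| $\Gamma(1,2)$ and $\Gamma(1,\infty)$ | $2^{n/2-O(\log n)}$ | $2^n$ (uniform sampling) | 6 |
| $\Gamma(2,3)$ and $\Gamma(2,\infty)$ | $\Omega(n)$ | $O(n\log n)$ | 3, 8 |
| $\Gamma(k,k+1)$, fixed $k\ge3$ | $2-o(1)$ | $O(2^k\log n)$ | 4, 9 |
| $\Gamma(k,\infty)$, any $k\ge3$ | $\Omega\big(1+\frac{n}{2^k\log n}\big)$ | $O\big(1+\frac{n}{\max\{2^k,\log n\}}\big)$ | 5, 9 |

## 2 Simulation with Few Parents

We begin by describing the isotropic operators. Parents $y_1,\dots,y_k$ divide $[n]$ into $2^{k-1}$ *cells*, according to which of $y_2,\dots,y_k$ agree with $y_1$. An *elementary move* specifies the parents and one count for each cell. It flips in $y_1$, independently in each cell, a uniformly random subset of the specified size.

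**Lemma 1** (Bulanova and Buzdalov, 2018, Theorem 1). *An operator is isotropic if and only if it performs an elementary move whose counts are drawn from a distribution depending only on the cell sizes.*

*Proof.* Change signs so that $y_1$ is the all-ones vector. The stabilizer of the parents then consists of the permutations preserving each cell, and its orbits on $V$ are indexed by the counts. Two tuples of parents are related by an automorphism exactly when their cell sizes agree. ∎

### 2.1 Reading Distances

An operator can depend on the distance between its parents, whereas the algorithm sees only values of $f$. These values may seem to carry no geometric information, since $f$ may be constant on most of the cube. However, a single edge on which $f$ changes lets the operator report to the algorithm, and finding such an edge is never much harder than the problem itself.

**Lemma 2.** *There is a binary procedure that, on every $f\in\mathcal F$, within $2Q_\infty(\mathcal F)+\log n+4$ expected queries, either queries a maximizer or reaches a state with the following property. For any queried points $x,y$, present or future, and any $P\subseteq\{0,\dots,n\}$, five binary queries decide whether $d(x,y)\in P$.*

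*Proof.* We find adjacent points $u,v$ with $f(u)\ne f(v)$ and make the operators return $u$ or $v$ according to the answer. Details are in Appendix A.1. ∎

### 2.2 Universality of Two Parents

Once distances can be read, a binary algorithm can build a coordinate system and then produce any point in it.

**Theorem 3.** *Every problem satisfies $Q_2(\mathcal F)\le O(n\log n)\,Q_\infty(\mathcal F)$.*

*Proof.* We produce the majority of three points $x,y,r$ with $O(1+d(x,y))$ expected binary queries. Majorities suffice to split and merge sets of coordinates along a balanced tree. Details are in Appendix A.2. ∎

**Corollary.** *A sequence of problems can be solved with polynomially many unrestricted queries if and only if it can be solved with polynomially many queries using isotropic mutation and two-parent crossover.*

### 2.3 Three or More Parents

A third parent makes set operations available at unit cost. As a result, all fixed arities from three onward agree up to a logarithm, on every problem.

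**Theorem 4.** *For all $k\ge3$, every problem satisfies $Q_3(\mathcal F)\le O(2^k\log n)\,Q_k(\mathcal F)$.*

*Proof.* We construct the cells, read their sizes and perform the move cell by cell. See Appendix A.3. ∎

The simulation of unrestricted algorithms also becomes cheaper. Note that there is no additive setup term.

**Theorem 5.** *For all $k\ge3$, every problem satisfies*
$$
Q_k(\mathcal F)\le O\Big(1+\frac{n}{\max\{2^k,\log n\}}\Big)\,Q_\infty(\mathcal F).
$$

*Proof.* See Appendix A.3. ∎

## 3 Separations Between Arities

We now construct problems on which additional parents help. The first two steps of the hierarchy need different arguments from the rest.

### 3.1 One Parent Versus Two

A unary operator is an isotropic kernel on the hypercube. Such kernels act as scalars on the Walsh functions of each degree, and they preserve the functions that are constant on the parts of an equitable partition. We take this viewpoint from Borovitskiy et al. (2023), who develop it for covariance kernels; the underlying algebra goes back to Delsarte (1973).

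We apply it to a $\pm1$-valued function whose Walsh expansion has a single degree. Whatever a unary algorithm does on such a function, each of its queries remains uniform on one of the two level sets. The function can nevertheless encode a location that other algorithms recover easily.

**Theorem 6.** *There is a problem with $Q_1(\mathcal F)\ge2^{\lfloor n/2\rfloor-2}$ and $Q_2(\mathcal F)=O(n^6\log n)$.*

*Proof.* See Appendix B.1. ∎

### 3.2 Two Parents Versus Three

The remaining separations use problems in which each target reveals the next one. Fix a bijection $\operatorname{bin}:V\to\{0,\dots,2^n-1\}$.

**Definition.** Let $Z\subseteq V$ and let $z_1,\dots,z_m\in Z$ be distinct. Put $\operatorname{next}(z_j)=z_{j+1}$ for $j<m$, and $\operatorname{next}(x)=z_1$ for $x$ outside the sequence. Define
$$
f(x)=\operatorname{bin}(x)+2^n\operatorname{bin}(\operatorname{next}(x))\quad(x\ne z_m),\qquad f(z_m)=4^n. \tag{1}
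$$
The *chain problem* $\mathcal C(Z,m)$ consists of all functions $f\circ\phi$, over all such sequences and all automorphisms $\phi$.

On these problems the algorithm knows where it wants to go, and the difficulty lies in getting there. We therefore prove lower bounds against *controllers*: adaptive randomized rules that see all earlier points and the target, and choose elementary moves. By Lemma 1, every $k$-ary algorithm is a $k$-ary controller.

The next lemma shows that two parents need linear time to reach a target, even from a large population, unless some member of the population is already strongly correlated with it.

**Lemma 7.** *Let $z\in V$, and let $H\subseteq V$ be a nonempty set of at most $N$ points with $|\langle x,z\rangle|\le n/4$ for all $x\in H$. A binary controller starting from $H$ produces $z$ within $\tau$ moves with probability at most*
$$
(2N)^{36}\,73^{\tau}\,e^{-n/1600}.
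$$

*Proof.* The mean of a binary move is linear in its parents. This lets us trace a successful run backward as a path inside $[-1,1]^n$. We discretize these paths at a constant cost per move and apply an exponential martingale bound. Details are in Appendix B.3. ∎

In contrast, the product of three points is a single ternary move, and it is typically uncorrelated with all three.

**Theorem 8.** *There is a problem with $Q_3(\mathcal F)=O(n^2)$ and $Q_2(\mathcal F)=\Omega(n^3)$.*

*Proof.* We take a chain of $n^2$ targets, each a product of seven points from a fixed list. See Appendix B.4. ∎

### 3.3 Higher Arities

For larger $k$ it is enough to count the available moves.

**Theorem 9.** *(i) For all $k\ge3$, $\ \Gamma(k,\infty)=\Omega\big(1+n/(2^k\log n)\big)$.*

*(ii) For each fixed $k\ge3$, $\ \Gamma(k,k+1)\ge2-o(1)$ as $n\to\infty$.*

*Proof.* See Appendix B.5. ∎

Combining Theorems 4, 5 and 9 with $\Gamma(3,\infty)\le\Gamma(3,k)\Gamma(k,\infty)$ gives the following.

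**Corollary.** *For each fixed $k\ge3$, $\ \Gamma(k,\infty)=\Theta(n/\log n)$, with constants depending on $k$. For $3\le k\le\log n$,*
$$
\Omega(2^k/\log n)\le\Gamma(3,k)\le O(2^k\log n).
$$

## 4 Discussion and Conclusion

The arity hierarchy is strict at every fixed level, but its steps have very different sizes. Up to logarithmic factors, the fixed arities fall into exactly three classes: one parent, two parents, and three or more. The first two classes are separated exponentially and the last two by a linear factor.

We have not determined the constant in the exponent of $\Gamma(1,2)$. Logarithmic gaps also remain for $\Gamma(2,3)$, for $\Gamma(k,k+1)$, and for $\Gamma(k,\infty)$ when $k$ grows.

The first two of these logarithmic gaps close if algorithms may look at the points when selecting parents and operators. The procedure of Lemma 10 below, started from $x$ and $-x$, then reaches any desired point in $O(n)$ expected queries, and the proof of Theorem 4 no longer needs to read cell sizes. Theorems 8 and 9 are unaffected. In that variant the gains are $\Theta(n)$ and, for fixed $k$, $\Theta(1)$.

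Our separating problems are designed for the purpose. It would be interesting to know which gains occur for objectives drawn from priors used in practice.

## Appendix A: Simulation with Few Parents

We will twice use the following fact. If a positive integer random variable $T$ satisfies $\Pr(T\le t)\le tp$ for all integers $t\ge0$, then
$$
\mathbb E\,T\ge\sum_{t\ge0}(1-tp)_+\ge\frac1{2p}. \tag{2}
$$

### A.1 Reading Distances

*Proof of Lemma 2.* Query independent uniform points until two different values have appeared. We bound the expected time until this happens or a maximizer is queried. Let $L$ be a largest level set of $f$, and let $1-p$ be its density.

If $p\ge1/2$, the expected time is at most $3$. If $p<1/2$ and $L$ is the set of maximizers, it is at most $2$.

In the remaining case $0<p<1/2$, and the expected time is at most $2+1/p$. Run any unrestricted algorithm on $f\circ\phi$ with $\phi$ uniform. Until it queries outside $\phi^{-1}(L)$, it behaves as it does on a constant function. Each query of that run lies outside $\phi^{-1}(L)$ with probability $p$. Hence (2) gives $Q_\infty(\mathcal F)\ge1/(2p)$. In all cases the expected time is at most $2Q_\infty(\mathcal F)+3$.

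Now let $f(u)\ne f(v)$. Query a point $w$ obtained from $u$ by flipping $\lfloor d(u,v)/2\rfloor$ random coordinates among those where $u$ and $v$ differ. One of the pairs $(u,w)$ and $(w,v)$ has different values, and we continue with that pair. After $\lceil\log n\rceil$ rounds we have $d(u,v)=1$ and $f(u)\ne f(v)$.

For any queried $w$, two queries now reveal the parity of $d(w,u)$:

1. From parents $u,w$, produce $u'=u$ if $d(w,u)$ is even, and $u'=-u$ otherwise.
2. From parents $u',v$, produce $u'$ if $d(u',v)=1$, and $v$ otherwise.

Both operators are isotropic. Since $d(-u,v)=n-1\ne1$, the second query is $u$ in the even case and $v$ in the odd case. Its value tells which.

Finally, from parents $x,y$, produce $w=x$ if $d(x,y)\notin P$, and a uniformly random neighbor $w$ of $x$ otherwise. Then $d(x,y)\in P$ exactly when $d(w,u)$ and $d(x,u)$ have different parities. This takes five queries in total. ∎

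### A.2 Two Parents

The following procedure is the binary algorithm of Doerr et al. (2011), guided by a distance in place of the objective.

**Lemma 10.** *In the state of Lemma 2, the coordinatewise majority $\operatorname{Maj}(x,y,r)$ of three queried points can be produced with $O(1+d(x,y))$ expected binary queries.*

*Proof.* Repeat the following while $x\ne y$, a condition that Lemma 2 can test. Choose one of $x,y$ by a fair coin, and flip in it a uniformly random coordinate where the two differ. Replace the chosen point by the result if this decreases its distance to $r$. The distance changes by $\pm1$, so reading the old and new distances modulo $4$ decides this in $O(1)$ queries.

At each coordinate where $x$ and $y$ differ, exactly one of them disagrees with $r$. Thus each attempt succeeds with probability $1/2$. A success decreases $d(x,y)$ by one and preserves $\operatorname{Maj}(x,y,r)$. When $x=y$, both points equal this majority. ∎

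Given a queried base point $o$, call $A\subseteq[n]$ *available* if $o^A$ has been queried.

*Proof of Theorem 3.* Run the procedure of Lemma 2 and fix a queried point $o$. Negation is a unary operator, and
$$
o^{A\setminus B}=\operatorname{Maj}(o,o^A,-o^B)\quad(B\subseteq A),
$$
$$
o^{A\cup B}=\operatorname{Maj}(o^A,o^B,-o)\quad(A\cap B=\emptyset).
$$
By Lemma 10, the first operation costs $O(1+|A|)$ expected queries and the second $O(1+|A|+|B|)$.

Start from the available set $[n]$. Split each set $A$ with $|A|\ge2$ into a random subset $B$ of size $\lfloor|A|/2\rfloor$, obtained by one binary move, and the difference $A\setminus B$. This builds a tree of depth $\lceil\log n\rceil$ at expected cost $O(n\log n)$. Its leaves are $\{\pi(1)\},\dots,\{\pi(n)\}$ for some permutation $\pi$. With $\mathbf 1$ the all-ones vector, the map
$$
\phi(\mathbf 1^S)=o^{\pi(S)} \tag{3}
$$
is an automorphism. Although the algorithm does not know $\pi$, it can make any $\pi(S)$ available by merging the leaves indexed by $S$ up the tree. Each level costs $O(n)$ in expectation.

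Now run an unrestricted algorithm of cost at most $2Q_\infty(\mathcal F)$, with fresh randomness, and answer each of its queries $q$ by producing $\phi(q)$. It is then running on $f\circ\phi\in\mathcal F$. When it queries a maximizer, so do we. Each simulated query has conditional expected cost $O(n\log n)$ given the past, which proves the theorem. ∎

### A.3 Three or More Parents

With parents $o,o^A,o^B$, one ternary query makes any Boolean combination of $A$ and $B$ available. One query also gives a uniformly random subset of $A$ of prescribed size.

Given parents $y_1,\dots,y_k$, take $o=y_1$. The sets on which $y_2,\dots,y_k$ differ from $y_1$ are available, so successive splitting produces all cells in $O(2^k)$ queries. Sampling a subset of each cell and taking the union shows that

$$
\text{an elementary $k$-ary move with given counts costs $O(2^k)$ ternary queries.} \tag{4}
$$

*Proof of Theorem 4.* Run the procedure of Lemma 2, which costs $O(\log n)\,Q_k(\mathcal F)$. Then simulate a $k$-ary algorithm of cost at most $2Q_k(\mathcal F)$ from a fresh uniform point. In each step, construct the cells of the selected parents. Read each size $|C|=d(y_1,y_1^C)$ bit by bit, using $O(\log n)$ queries. Draw the counts as in Lemma 1 and apply (4). The simulated run has exactly the original distribution. ∎

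*Proof of Theorem 5.* Let $\mathcal A$ be an unrestricted algorithm of cost $Q\le2Q_\infty(\mathcal F)$. We use two stages.

In the first stage, following Rowe and Vose (2011), we simulate the first $t_0$ queries $q_1,q_2,\dots$ of $\mathcal A$ on $f\circ\phi$, where $\phi$ is uniform and is revealed gradually. The point $\phi(q_1)$ is uniform. Given the past, $\phi$ is uniform among the automorphisms with the prescribed images of $q_1,\dots,q_{t-1}$. Therefore $\phi(q_t)$ is the result of an elementary move with these images as parents. Its counts are those of $q_t$ relative to $q_1,\dots,q_{t-1}$, which we know.

In the second stage we build a coordinate system as in (3) and restart $\mathcal A$ in it with fresh randomness.

Suppose that each simulated query costs at most $c$ in both stages, and that the coordinate system costs at most $s$. By Markov's inequality, the first stage misses the maximizers with probability at most $Q/t_0$. The total cost is therefore at most
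$$
(2c+s/t_0)\,Q. \tag{5}
$$

*The bound $O(n/\log n)$.* Let $t_0=\lceil\frac12\log n\rceil$. By (4), a query of the first stage costs $O(\sqrt n)$. For the second stage we use the circuit construction of Lupanov (1958).

Make all singletons available by repeatedly sampling one element and removing it. Arrange them in a square grid of side $a=\lceil\sqrt n\rceil$, possibly with empty positions, and form all rows and columns. Divide the columns into $\lceil a/t_0\rceil$ groups of at most $t_0$, and form all unions of columns within each group. Altogether $s=O(n)$.

The part of a prescribed set that lies in one row is the intersection of this row with a union of $\lceil a/t_0\rceil$ stored sets. Hence $c=O(a^2/t_0)=O(n/\log n)$, and (5) gives the bound.

*The bound $O(1+n/2^k)$.* Let $t_0=k$, so that a query of the first stage costs one move. For the second stage we use block coordinates as in Doerr and Winzen (2012) and Bulanova and Buzdalov (2018).

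Put $b=k-3$. Partition $[n]$ into $B=\lceil n/2^b\rceil$ available blocks of known sizes at most $2^b$, using $O(B)$ queries. In each block $C$, form sets $C_1,\dots,C_b$, where $C_j$ contains a random half, rounded down, of each part into which $C_1,\dots,C_{j-1}$ divide $C$. Each $C_j$ takes one move of arity $j+1$.

The elements of $C$ now have distinct membership patterns, and we know which patterns occur. Thus a single move with parents $x,o,o^C,o^{C_1},\dots,o^{C_b}$ flips any prescribed subset of $C$ in $x$. It has arity $b+3=k$. This gives $c=B$ and $s=O(kB)$, and (5) completes the proof. ∎

## Appendix B: Separations Between Arities

### B.1 One Parent

Write $w_T(x)=\prod_{i\in T}x_i$ for the Walsh function of degree $|T|$.

**Lemma 11.** *Let $\chi:V\to\{-1,1\}$ be a linear combination of Walsh functions of one degree $\ell\ge1$. Run a unary algorithm on $\chi$. Given its internal randomness and the first $t$ values, each of the first $t$ queries is uniform on a level set of $\chi$. Both level sets have $2^{n-1}$ points.*

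*Proof.* The last claim holds because $\chi$ has mean zero.

An isotropic unary operator has the form $K(y\mid x)=\kappa(xy)$, with $\kappa$ invariant under permutations. It is therefore a symmetric matrix, and
$$
Kw_T=\Big(\sum_u\kappa(u)w_T(u)\Big)w_T.
$$
The eigenvalue depends only on $|T|$, so $K\chi=\lambda\chi$ for some $\lambda$.

Fix the internal randomness and induct on $t$. The case $t=1$ is clear. Given the first $t$ values, the next operator $K$, the index of its parent $x$, and the value $c=\chi(x)$ are fixed. Even given all earlier points, the new value has mean $\lambda c$. Since it is $\pm1$-valued, it is conditionally independent of those points, and observing it does not change their distribution.

By induction, $x$ has distribution $2^{-n}(1+c\chi)$. The new query therefore has distribution $2^{-n}(1+c\lambda\chi)$, which is constant on each level set. ∎

*Proof of Theorem 6.* We use a doubling construction familiar from perfect codes and colorings (Vasil'ev, 1962; Fon-Der-Flaass, 2007).

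Let $\ell=\lfloor n/2\rfloor$. Group the coordinates into pairs $(a_i,b_i)$, $i\le\ell$, leaving one coordinate unused if $n$ is odd. Call a pair *mismatched* if $a_i\ne b_i$, and let $h(x)$ count the mismatched pairs. Put $g(j)=-1$ if $3$ divides $j$, and $g(j)=1$ otherwise. Define
$$
\chi(x)=g(h(x))\prod_{i=1}^{\ell}a_i,\qquad
f(x)=\begin{cases}2,&h(x)=0,\\ \chi(x),&h(x)>0.\end{cases}
$$
Let $\mathcal F$ consist of all $f\circ\phi$.

*Lower bound.* The factor $g(h(x))$ is a function of the products $a_ib_i$. Hence $\chi$ is a linear combination of the functions $\prod_{i\in T}b_i\prod_{i\notin T}a_i$, all of degree $\ell$.

There are $2^{n-\ell}$ points with $h=0$. By Lemma 11, each query of a unary run on $\chi$ is such a point with probability at most $2^{1-\ell}$. The runs on $f$ and $\chi$ agree until this happens. Thus (2) gives $Q_1(\mathcal F)\ge2^{\ell-2}$.

*Upper bound.* By Theorem 3 it suffices to show $Q_\infty(\mathcal F)=O(n^5)$. The following procedure does not use the order or signs of the coordinates, so we analyze it on $f$.

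Query the ball of radius five around any point $x$. If the value $2$ appears, we are done. Otherwise, for distinct coordinates $u,v$ and $d(x,y)\le3$, we know
$$
D_{uv}(y)=\chi(y)\chi(y^{\{u,v\}})=\varepsilon_{uv}\,g(h(y))\,g(h(y)+\Delta).
$$
Here $\varepsilon_{uv}$ is a fixed sign, and $\Delta\in\{-2,\dots,2\}$ is the change in $h$ caused by flipping $u$ and $v$.

The function $j\mapsto g(j)g(j+\Delta)$ is constant exactly when $\Delta=0$. Among the pairs containing neither $u$ nor $v$, some two are both matched or both mismatched. Flipping a coordinate in zero, one or two of them gives all residues of $h$ modulo $3$ and leaves $\Delta$ unchanged.

If $u,v$ form a pair, then $\Delta=0$ everywhere. Otherwise $\Delta\ne0$ at $x$ or at one of its neighbors. So $u,v$ form a pair exactly when $D_{uv}$ is constant on the ball of radius three. This reveals the pairs.

Next take $u,v$ in different pairs. Then $\Delta=0$ at $x$ exactly when one of these pairs is matched and the other mismatched. We detect this by checking whether $D_{uv}$ stays constant under at most two flips outside the two pairs. This determines the set of mismatched pairs of $x$ up to complementation. For each of the two candidate sets, flip one coordinate in each of its pairs. One of the two resulting points is a maximizer. ∎

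### B.2 Chain Problems

We first record how chain problems are solved. On an instance $f\circ\phi$, the value at any non-optimal $x$ reveals $\phi(x)$ and a point of the chain. The values at a point and its neighbors therefore reveal $\phi$, so
$$
Q_\infty(\mathcal C(Z,m))\le n+1+m. \tag{6}
$$

A ternary algorithm can make all singletons available in $O(n)$ queries and identify them from their values. It can then produce $\phi^{-1}(b)$, for any prescribed $b$, in $O(n)$ further queries. Deterministic isotropic operators commute with $\phi^{-1}$. Hence, if every point of $Z$ can be obtained from a fixed list of $L$ points by $c$ deterministic isotropic operators of arity $k\ge3$, then
$$
Q_k(\mathcal C(Z,m))\le O(Ln)+cm. \tag{7}
$$

For lower bounds, we reduce the chain to a single target.

**Lemma 12.** *Let $\tau\ge0$ be an integer and $N=m(\tau+1)$. Suppose that, from any fixed nonempty list of at most $N$ points, a $k$-ary controller that is told a uniformly random $z\in Z$ produces it within $\tau$ moves with probability at most $\delta$. Then*
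$$
Q_k(\mathcal C(Z,m))\ge N\Big(1-\delta-\frac1m-\frac{2mN}{|Z|}\Big).
$$

*Proof.* Draw $z_1,\dots,z_m$ independently and uniformly from $Z$. Run a $k$-ary algorithm for at most $N$ queries in the following game.

Phase $j$ starts when $z_j$ is announced, and $z_1$ is announced at the outset. The phase ends at the next query of $z_j$. At that moment $z_{j+1}$ is announced, or the game ends if $j=m$. Queries of announced points are answered according to (1), using the latest announced index in case of repetition. All other queries are answered as if they were outside the sequence.

Each $z_j$ is independent of the earlier targets and of the queries made before its announcement. If $z_j$ is never announced, the latter means all queries of the game. Let $E$ be the event that some $z_j$ coincides with one of these points. Then
$$
\Pr(E)\le\frac{m(N+m)}{|Z|}\le\frac{2mN}{|Z|}.
$$
Outside $E$, the targets are distinct and the game agrees with the run on the function (1).

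Let $S$ count the phases that are completed using at most $\tau$ queries. Applying the hypothesis at the start of each phase after the first gives $\mathbb E\,S\le1+\delta m$.

Outside $E$, the time $T$ at which $z_m$ is first queried is at least $(\tau+1)(m-S)$. Indeed, either all phases are completed in the game, or $T>N$. Therefore
$$
\mathbb E[T\,\mathbb 1_{E^c}]\ge(\tau+1)\big(m-m\Pr(E)-1-\delta m\big).
$$
The left side is at most the cost of the algorithm. ∎

### B.3 Proof of Lemma 7

Let $x_1,\dots,x_\tau$ be the generated points. Write $\mathbb E_t$ for expectation given everything up to and including the choice of move $t$. Put
$$
\mu_t=\mathbb E_t\,x_t,\qquad\xi_t=x_t-\mu_t,\qquad K_t=\operatorname{conv}(\pm H,\pm x_1,\dots,\pm x_t)\subseteq[-1,1]^n.
$$

**Step 1: a single move.** If the parents are $y,y'$, then
$$
\mu_t=\lambda\,\frac{y+y'}2+\lambda'\,\frac{y-y'}2
$$
for some $\lambda,\lambda'\in[-1,1]$. The absolute values of the coefficients of $y$ and $y'$ sum to $\max\{|\lambda|,|\lambda'|\}\le1$. Hence $\mu_t\in K_{t-1}$. This is the only place where we use that there are two parents.

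We also claim that, for $\theta$ determined before $x_t$ is drawn and with $\|\theta\|_\infty\le1/2$,
$$
\ln\mathbb E_t\,e^{\langle\theta,\xi_t\rangle}\le2\sum_i\theta_i^2(1-\mu_{t,i}^2). \tag{8}
$$
The cells are sampled independently, so consider one nonempty cell $C$, in which a uniform subset $A$ of size $p|C|$ is flipped. It contributes $\sum_{i\in C}s_i(\mathbb 1_A(i)-p)$ to $\langle\theta,\xi_t\rangle$, where $s_i=-2\theta_iy_i\in[-1,1]$. Maclaurin's inequality for elementary symmetric means gives
$$
\mathbb E\prod_{i\in A}e^{s_i}\le\Big(\frac1{|C|}\sum_{i\in C}e^{s_i}\Big)^{p|C|}\le\exp\Big(p\sum_{i\in C}(e^{s_i}-1)\Big).
$$
Since $e^s\le1+s+s^2$ on $[-1,1]$, the cell contributes at most $p\sum_{i\in C}s_i^2$ to the left side of (8). Passing to $C\setminus A$ gives the same bound with $1-p$ in place of $p$. Now (8) follows from $\min\{p,1-p\}\le2p(1-p)$ and $1-\mu_{t,i}^2=4p(1-p)$.

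**Step 2: a successful run gives a bounded path.** Suppose $z$ is produced, and set $u_\tau=z\in K_\tau$. Given $u_t\in K_t$, write $u_t=c_tx_t+(1-|c_t|)y$ with $|c_t|\le1$ and $y\in K_{t-1}$. Set $u_{t-1}=c_t\mu_t+(1-|c_t|)y$, which lies in $K_{t-1}$ by Step 1. Then
$$
u_0\in K_0,\qquad u_t=u_{t-1}+c_t\xi_t\in[-1,1]^n,\qquad u_\tau=z. \tag{9}
$$
The coefficients $c_t$ depend on the future, so this path need not be a martingale. We approximate it by a member of a countable family of martingales.

**Step 3: coded paths.** A *code* is a pair $(v_0,q)$, where $v_0$ is an average of $36$ points of $\pm H$, with repetition allowed, and $q\in\mathbb Z^\tau$. For a fixed code define recursively
$$
A_t=\{i:|v_{t-1,i}|\le2\},\qquad\sigma_t^2=\sum_{i\in A_t}(1-\mu_{t,i}^2),\qquad r_t=\lfloor\sigma_t\rfloor+1.
$$
Let $\gamma_t=q_t/r_t$ if $|q_t|\le r_t$, and $\gamma_t=0$ otherwise. Let $\eta_t$ equal $\xi_t$ on $A_t$ and zero elsewhere, and put $v_t=v_{t-1}+\gamma_t\eta_t$.

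Thus a coordinate stops moving once it leaves $[-2,2]$, and $[n]=A_1\supseteq A_2\supseteq\cdots$. The quantities $A_t,\sigma_t,r_t,\gamma_t$ are determined before $x_t$ is drawn. Call the code *valid* for a run if $|q_t|\le r_t$ for all $t$. Define
$$
Y_t=\|v_{t-1}-z\|^2-\|v_t-z\|^2+\frac{9\|\eta_t\|^2}{4r_t^2}.
$$

**Step 4: on a successful run, some valid code has $\sum_tY_t\ge n/4$.** We choose $v_0$ by Maurey's sampling argument (Pisier, 1981). The average of $36$ independent points of $\pm H$ with mean $u_0$ has expected squared distance at most $n/36$ from $u_0$. So some $v_0$ satisfies $\|v_0-u_0\|^2\le n/36$.

Put $e_0=v_0-u_0$ and $e_t=e_{t-1}+(\gamma_t-c_t)\eta_t$, and choose $q_1,q_2,\dots$ in order. Unbiased random rounding of $c_t$ to an adjacent multiple of $1/r_t$ stays in $[-1,1]$ and has variance at most $1/(4r_t^2)$. Hence some $q_t$ with $|q_t|\le r_t$ gives
$$
\|e_t\|^2\le\|e_{t-1}\|^2+\frac{\|\eta_t\|^2}{4r_t^2}.
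$$

If $i\in A_\tau$, then $v_{\tau,i}-z_i=e_{\tau,i}$ by (9). Otherwise, let $t$ be the last index with $i\in A_t$. Then $|v_{t,i}|>2$, so $e_{\tau,i}=v_{t,i}-u_{t,i}$ has absolute value greater than one. It follows that
$$
|v_{\tau,i}-z_i|\le|e_{\tau,i}|+2\le3|e_{\tau,i}|.
$$
Summing over the coordinates,
$$
\|v_\tau-z\|^2\le9\|e_\tau\|^2\le\frac n4+\sum_t\frac{9\|\eta_t\|^2}{4r_t^2}.
$$
On the other hand, $\|v_0-z\|^2\ge n-2\langle v_0,z\rangle\ge n/2$. Telescoping gives $\sum_tY_t\ge n/4$.

**Step 5: a fixed code rarely achieves this.** Fix a code and drop the index $t$ where convenient. Since $(\mu_i+\xi_i)^2=1$, we have $\|\eta\|^2=\sigma^2-2\langle\mu,\eta\rangle$. With $\kappa=9/(4r^2)-\gamma^2$, this gives
$$
Y=2\gamma\langle z-v_{t-1},\eta\rangle+\kappa\|\eta\|^2=\langle\theta,\xi\rangle+\kappa\sigma^2,
$$
where $\theta_i=2\gamma(z_i-v_{t-1,i})-2\kappa\mu_i$ on $A_t$ and $\theta_i=0$ elsewhere.

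Since $|\gamma|\le1\le r$, we have $|\theta_i|\le8|\gamma|+5/r\le13$, and so $\theta_i^2\le89(\gamma^2+r^{-2})$. Let $\beta=1/400$. Applying (8) to $\beta\theta$, and using $\sigma\le r$ and $178\beta\le1/2$, we get
$$
\ln\mathbb E_t\,e^{\beta Y}\le\beta\Big(\frac94-\gamma^2\sigma^2\Big)+178\beta^2(\gamma^2\sigma^2+1)\le\beta\Big(\frac{11}4-\frac{\gamma^2\sigma^2}2\Big).
$$
Moreover, $r\le\sigma+1$ implies $(\gamma r)^2\le2\gamma^2\sigma^2+2$. Therefore
$$
\mathbb E_t\exp\Big(\beta Y_t+\frac\beta4(\gamma_tr_t)^2\Big)\le e^{4\beta}=e^{1/100}.
$$
For a valid code, $\gamma_tr_t=q_t$. Iterating the last bound and applying Markov's inequality gives
$$
\Pr\Big(\text{the code is valid and }\sum_tY_t\ge\frac n4\Big)\le\exp\Big(\frac\tau{100}-\frac{n+\|q\|^2}{1600}\Big).
$$

There are at most $(2N)^{36}$ choices of $v_0$, and
$$
e^{1/100}\sum_{j\in\mathbb Z}e^{-j^2/1600}\le e^{1/100}(1+40\sqrt\pi)<73.
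$$
Summing over all codes and using Step 4 proves the lemma. ∎

### B.4 Proof of Theorem 8

Choose $b_1,\dots,b_n\in V$ independently and uniformly. For each seven-element set $I\subseteq[n]$, let $z_I=\prod_{i\in I}b_i$. If $I\ne J$, then $z_Iz_J$ is uniform, so Hoeffding's inequality gives
$$
\Pr\big(|\langle z_I,z_J\rangle|>n^{2/3}\big)\le2e^{-n^{1/3}/2}.
$$
By a union bound, we can fix the $b_i$ so that none of these events occurs. Let $Z$ be the set of the $\binom n7$ distinct points $z_I$. Put $m=n^2$ and $\mathcal F=\mathcal C(Z,m)$.

The product of three points is an isotropic operator, and three applications give a product of seven. Hence (7) yields $Q_3(\mathcal F)=O(n^2)$.

For the lower bound, we first show that one point is strongly correlated with few targets. Suppose $x\in V$ satisfies $|\langle x,z\rangle|>n/4$ for $r$ points $z\in Z$. Add these points with the signs of their correlations and apply the Cauchy–Schwarz inequality. This gives
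$$
(rn/4)^2\le n\,(rn+r^2n^{2/3}),
$$
so $r\le32$ for large $n$.

Let $\tau=\lfloor n/10^4\rfloor$ and $N=m(\tau+1)\le n^3$. For any list of at most $N$ points, all but $32N$ targets satisfy the hypothesis of Lemma 7. Thus Lemma 12 applies with
$$
\delta=\frac{32N}{|Z|}+(2N)^{36}\,73^\tau e^{-n/1600}.
$$
We have $\delta=o(1)$, because $10^{-4}\ln73<1/1600$. Also $mN/|Z|=O(n^{-2})$. Therefore $Q_2(\mathcal F)\ge(1-o(1))N=\Omega(n^3)$. ∎

### B.5 Proof of Theorem 9

We use a version of the counting argument of Shannon (1949) that allows random moves and adaptive choices.

**Lemma 13.** *The hypothesis of Lemma 12 holds with*
$$
\delta=\frac{\tau M^\tau}{|Z|},\qquad M=(N+\tau)^k(n+1)^{2^{k-1}}.
$$

*Proof.* Repeating parents if necessary, a move is specified by $k$ indices and $2^{k-1}$ counts. There are thus at most $M^\tau$ sequences of moves. For a fixed sequence $s$, let $P_s(\mathbf x)$ be the probability that executing it yields the points $\mathbf x=(x_1,\dots,x_\tau)$. We abort the execution if a count exceeds the size of its cell, so $\sum_{\mathbf x}P_s(\mathbf x)\le1$.

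Whatever the target, the probability that the controller chooses $s$ and obtains $\mathbf x$ is at most $P_s(\mathbf x)$. Each $\mathbf x$ contains at most $\tau$ targets. The success probabilities, summed over $z\in Z$, are therefore at most $\tau M^\tau$. ∎

*Proof of Theorem 9(i).* Take $Z=V$, $m=n$ and $\tau=\lfloor n/(2^{k+2}\log n)\rfloor$. Then $N+\tau\le n^2$, so $\log M\le2^{k+1}\log n$ and $\delta\le n2^{-n/2}$. Lemma 12 gives $Q_k(\mathcal C(V,n))\ge(1-o(1))\,n(\tau+1)$, uniformly in $k$. By (6), $Q_\infty(\mathcal C(V,n))\le2n+1$. The ratio is $\Omega(\tau+1)$. ∎

*Proof of Theorem 9(ii).* Let $G(y_0,\dots,y_k)$ be $y_0$ flipped on the coordinates where all of $y_1,\dots,y_k$ differ from it. This is a deterministic isotropic operator of arity $k+1$. It acts coordinatewise and depends on every argument.

Put $L=n^{2^{k+1}}$ and draw $k+1$ independent lists of $L$ independent uniform points. Let $Z$ consist of all values of $G$ with one argument from each list.

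Two distinct index tuples differ in some position, and the point used there by the first tuple does not occur in the second. At a given coordinate, $G$ is sensitive to this argument with probability at least $2^{-k}$. The two outputs therefore differ there with probability at least $2^{-k-1}$, independently across coordinates. Since $k$ is fixed, there are only polynomially many tuples. By a union bound, we can fix the lists so that $|Z|=L^{k+1}$.

Take $m=Ln^2$ and $\mathcal F=\mathcal C(Z,m)$. By (7), $Q_{k+1}(\mathcal F)\le(1+o(1))m$.

For the lower bound take $\tau=1$, so that $N=2m$. Lemma 13 gives
$$
\delta=\frac{(2m+1)^k(n+1)^{2^{k-1}}}{L^{k+1}}=O_k\big(n^{2k+2^{k-1}-2^{k+1}}\big)=o(1).
$$
Also $mN/|Z|=2n^4/L^{k-1}=o(1)$. Lemma 12 now yields $Q_k(\mathcal F)\ge(2-o(1))m$. ∎
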